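# Optimal Deterministic Monitoring of Heavy Hitters without Lazy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols that monitor heavy hitters save bandwidth by being lazy: a data source speaks only when some count has moved. Its traffic pattern then depends on its data. We ask what it costs to fix the times and lengths of all messages in advance. Deterministic protocols that send item–count pairs lose a logarithmic factor, and we show that this loss is avoidable. For a universe of $n$ items and any $b\le 1/12$, we give an explicit deterministic protocol that sends $b$ bits per time step on a fixed schedule and always keeps the $i$-th largest counting error within $O(\frac1b\log\frac{2n}{i})$, for every $i$. In every symmetric norm, this is optimal up to an absolute constant among deterministic protocols, lazy or not, when information carried by message times counts as bandwidth. The lower bound goes through privacy: a deterministic protocol that monitors any linear statistic with bandwidth $b$ yields an $O(b)$-differentially private mechanism of comparable error.

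## 1 Introduction

Suppose that $k$ clinics each see one diagnosis per time step, and that a health agency wants the frequency of every diagnosis over the last $W$ steps, within $\lambda W$ per clinic. Chan, Li, Shi and Xu [4] gave two differentially private protocols for this task. Their cheaper protocol, PDCH-LU, uses *lazy updates*: a clinic sends an item and its count whenever the count has drifted far enough. Their protocol PDCH-BF, which also hides the individual streams from the agency, sends messages of predetermined sizes at predetermined times.

Laziness has drawbacks. A burst of updates tells anyone watching the network that something has changed at a clinic, and neither encryption nor event-level privacy conceals this. The link must also be able to carry the burst. We therefore ask: *how much bandwidth does laziness actually save?*

### 1.1 Results and Contributions

Throughout, one item from a universe of size $n$ arrives per stream and time step, and information conveyed by the timing of messages is charged as bandwidth.

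**A Fixed Schedule Suffices.** We give a deterministic protocol, FCH (*Fixed-schedule Continual Heavy-hitter*), that sends equally long messages at regular intervals. With $b\le1/12$ bits per step, its $i$-th largest error on the counts so far is $O(\frac1b\log\frac{2n}i)$, for all $i$ and at all times (Theorem 1).

For sliding windows with $\lambda W\ge408\lceil\log n\rceil$, each source sends $O(\frac1\lambda)$ messages of $O(\log n)$ bits per window. The same schedule supports $\epsilon$-differential privacy, with accuracy holding with high probability, once $W$ also exceeds $\frac1{\lambda\epsilon}$ by polylogarithmic factors (Theorem 2).

The obstacle is that naming an item takes $\log n$ bits. While a source names some of its overdue items, the stream can concentrate on the others. For this reason, a deterministic source that sends item–count pairs on a fixed schedule needs $\Omega(\frac1\lambda\log\frac1\lambda)$ pairs per window when $n$ and $W$ are large (Theorem 6). FCH instead transmits many names gradually and jointly. Each item has a *nickname* that becomes cheaper to send as its unreported count grows.

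**Optimality in Every Symmetric Norm.** Consider a single stream and any norm invariant under permutations and sign changes, such as $\ell_1$, $\ell_2$ or $\ell_\infty$. No deterministic protocol of bandwidth $b\le1/12$ beats FCH by more than an absolute constant, even if it is lazy and designed for that norm (Theorem 4). For $k$ streams and $\lambda\le1/9$, our total of $O(\frac k\lambda\log n)$ bits per window is optimal among deterministic one-way protocols (Theorem 5).

**Bandwidth as a Privacy Budget.** The errors $\frac1b\log\frac{2n}i$ are, up to constants, the sorted errors of a $b$-differentially private Laplace histogram. We show that this reflects a general constraint. For any linear statistic of sensitivity $\Delta$ in any norm, a deterministic protocol with bandwidth $b$ and error $r$ yields a $5b$-differentially private one-shot mechanism with expected error at most $2r+10\Delta/b$ (Theorem 3). This is how we prove Theorem 4.

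### 1.2 Related Work

**Lazy Protocols.** Yi and Zhang [18] and Chan, Lam, Lee and Ting [3] track heavy hitters with messages triggered by the data. PDCH-LU builds on [3] and sends $O(\frac1\lambda\log W)$ words per source and window. With one arrival per step, the folklore rule of reporting every $\Theta(\lambda W)$-th occurrence of each item needs only $O(\frac1\lambda)$ words, but these can arrive in a single burst. FCH matches this cost without bursts.

**Fixed Schedules and Cup Games.** The block summaries underlying PDCH-BF, which follow Arasu and Manku [1], occupy $O(\frac1\lambda\log^2\frac1\lambda)$ words per window. Periodically reporting the most overdue item improves this to $O(\frac1\lambda\log\frac1\lambda)$, by the analysis of the cup game due to Dietz and Sleator [8]. This is the best earlier deterministic bound we know for a fixed schedule, and Theorem 6 adapts the classical adversary for that game. Randomized strategies achieve smaller backlog against inputs fixed in advance, with some failure probability [2, 7].

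**Randomized and Private Protocols.** If only the sum of the $k$ streams matters, random errors can cancel. Huang, Yi and Zhang [12] thereby reduce the total cost to $\tilde O(\sqrt k/\lambda)$ for $k\le1/\lambda^2$, and Huang, Qiu, Yi and Cormode [11] obtain this privately for constant $\epsilon$. We do not improve those bounds for large $k$; our guarantee holds for each stream separately. Lebeda and Tětek [13] reduce the noise in the private summaries of [4]. Our private variant uses the binary tree mechanism [5, 9].

**Techniques.** Replacing a prefix of a key by a table position is a form of quotienting [6], and our levels resemble the de-amortized logarithmic method [16]. The proof of Theorem 3 starts with a counting version of the volume argument used in control under data-rate constraints (see Nair et al. [15]). Its noise resembles the $K$-norm mechanism of Hardt and Talwar [10]. McGregor et al. [14] related privacy to communication for one-shot two-party computation. To our knowledge, the nickname protocol and the reduction from continual monitoring to privacy are new.

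## 2 Preliminaries

### 2.1 Notations and Conventions

Logarithms are to base 2. The universe $\mathcal U$ has $n\ge2$ items. We set $L:=\lceil\log n\rceil$ and regard items as strings in $\{0,1\}^L$. A word has $O(\log(nW))$ bits.

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We normalize it so that the basis vectors $e_x$ have norm 1. Such a norm is monotone in the absolute values of the coordinates and dominates the $\ell_\infty$-norm. We define $g\in\mathbb R^n$ by $g_i:=\log\frac{2n}i$.

### 2.2 Problem Setup

A source receives a stream $\sigma\in\mathcal U^{\mathbb N}$. Its *count vector* at time $t$ is $c_t:=\sum_{s\le t}e_{\sigma(s)}$. Its *window counts* are $c_t-c_{t-W}$, where $c_s:=0$ for $s\le0$. Estimates of all window counts within $\lambda W$ identify the heavy hitters up to a slack of $2\lambda W$.

**Communication Protocol.** After each arrival, a source may send a message to the aggregator. Communication is one-way. The *transcript* of a source records its messages and their sending times. The aggregator's estimates at time $t$ are a function of $t$ and of the transcripts so far.

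### 2.3 Defining Bandwidth

**Definition 1 (Bandwidth).** *A deterministic source has bandwidth $b>0$ if it has at most $2^{bT+o(T)}$ possible transcripts over the first $T$ steps.*

This is a generous measure. It averages over time, and it allows messages and their times to be compressed in the best possible way.

**Definition 2 (Fixed Schedule).** *A protocol has a fixed schedule if the times and lengths of all messages are determined in advance.*

### 2.4 Defining Privacy

Two streams are *adjacent* if they differ at one time step. As in [4], a randomized protocol is *$\epsilon$-differentially private* if passing to an adjacent stream changes the probability of each set of transcripts by a factor of at most $e^\epsilon$.

## 3 Achieving a Fixed Schedule

### 3.1 Roadmap

Fix an integer $\tau\ge1$. A *tick* consists of $\tau$ time steps, and a *round* consists of $L$ ticks. The construction has three steps.

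1. **Arrivals are converted into tokens** (Section 3.2). A token stands for $u:=8\tau$ occurrences of one item. At most one token is issued per tick.
2. **Tokens are reported with $O(1)$ bits per tick** (Section 3.3). This is the main step, since naming the item of each token would take $L$ bits.
3. **The two parts are combined** (Section 3.4), first for one stream and then for sliding windows over several streams.

### 3.2 Converting Arrivals into Tokens

At the end of each tick, the source has an estimate $\hat c$ of its count vector $c$. Let $m(x)$ be the number of tokens issued for $x$ so far. The source finds an item $y$ maximizing $\hat c(y)/u-m(y)$, and issues a token for $y$ if this value is at least 2. We call $\beta(x):=c(x)/u-m(x)$ the *backlog* of $x$.

**Lemma 1 (Backlog).** *Suppose $\|\hat c-c\|_\infty\le u$ at the end of every tick. Then after every tick, all backlogs are nonnegative and $\sum_x2^{\beta(x)}\le8n$.*

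*Proof.* This is the usual potential argument for cup games. The sum starts at $n$. Consider the backlogs just before the decision in some tick, and let $M$ be the largest. The arrivals of this tick raised them by amounts $\delta_x\ge0$ with $\sum_x\delta_x=1/8$. Hence they raised the sum by $\sum_x2^{\beta(x)}(1-2^{-\delta_x})\le2^M/8$.

If no token is issued, then $M<3$ and the sum is at most $8n$. Otherwise $\beta(y)\ge\max\{1,M-2\}$. The token then leaves $\beta(y)$ nonnegative and lowers the sum by $2^{\beta(y)-1}\ge2^M/8$. □

### 3.3 Reporting Tokens through Nicknames

A token is *pending* if it has been issued but the aggregator has not yet credited it to its item.

**Lemma 2 (Nickname Protocol).** *Suppose at most $L$ tokens are issued per round, for arbitrary items. There is a deterministic protocol that sends $600L$ bits at the end of each round and has the following properties.*

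1. *The aggregator credits only issued tokens, each at most once.*
2. *After each message, for every real $s\ge0$, fewer than $8n2^{-s}$ items have more than $3s$ pending tokens.*

The idea is as follows. Items occupy levels $0,\dots,L$, and each token moves its item down one level. Level $\ell$ holds $O(2^\ell)$ items, so $O(2^\ell)$ bits suffice to tell the aggregator which prefixes of length $\ell+7$ occur among their nicknames. Few of the possible prefixes occur, so each one that does can be replaced by a shorter table address. The renamed items move up one level. An item that keeps moving down and up loses one bit of its nickname per trip, until a prefix identifies it.

**State of the Source.** Every item has a level and a nickname, which is a finite binary string. An *idle* item $x$ has level $L$ and nickname $x$. Initially all items are idle, and idle items are not stored. When a nickname is decoded or compared with a prefix, it is padded with infinitely many zeros. Its length excludes this padding.

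**Shared State.** For each $0\le\ell<L$, both parties keep a *prefix pointer* $p_\ell\in\{0,1\}^{\ell+7}$ and an *address pointer* $a_\ell\in\{0,1\}^{\ell+4}$, initially zero.

The aggregator also keeps tables $T_\ell$ indexed by $\{0,1\}^{\ell+4}$. Each entry is a partial map from infinite strings to pairs (item, number), initially empty. The tables define partial *decoding maps* $D_\ell$:

- $D_L(z):=(\text{the first }L\text{ bits of }z,\ 0)$.
- For $\ell<L$, we set $D_\ell(1z):=(x,j+1)$ if $D_{\ell+1}(z)=(x,j)$.
- For $1\le\ell<L$ and an address $a$ of $T_{\ell-1}$, we set $D_\ell(0az):=T_{\ell-1}[a](z)$.

**Scheme Description.** To *push* an item, the source lowers its level by one and prepends a 1 to its nickname.

The operation $\mathsf{Step}(\ell)$ applies the first applicable rule below. An item *matches* if it has level $\ell$ and its padded nickname begins with $p_\ell$.

1. **Report**, if a matching item has a nickname of length at most $\ell+7$. The aggregator computes $(x,j)=D_\ell(p_\ell00\cdots)$ and credits $j$ tokens to $x$. The item becomes idle.
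2. **Advance**, if no item matches. Increment $p_\ell$ cyclically.
3. **Skip**, if some item holds the entry $T_\ell[a_\ell]$. Increment $a_\ell$ cyclically.
4. **Rename**, otherwise. Store in $T_\ell[a_\ell]$ a frozen copy of the map $z\mapsto D_\ell(p_\ell z)$, as it stands just before this write. Each matching item, with nickname $p_\ell z$, moves to level $\ell+1$ and takes the nickname $0a_\ell z$. It *holds* this entry until it is next renamed or reported.

The aggregator can perform its part of a step knowing only the level and the rule. The source never needs the contents of the tables.

The source processes a token for $x$ by a *move*. It pushes $x$, say from level $\ell+1$ to level $\ell$. It then performs $\mathsf{Step}(\ell)$ 144 times and, if $\ell+1<L$, performs $\mathsf{Step}(\ell+1)$ 144 times. We say that the move *touches* levels $\ell$ and $\ell+1$. Claim 2 shows that level 0 is empty between moves, so a push is always possible.

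At the end of a round, the source processes all tokens of that round. Among the items with unprocessed tokens, it always chooses a non-idle item of highest level. If there is none, it chooses an idle one.

**Claim 1 (Decoding).** *Let $x$ have level $\ell$ and nickname $\nu$, and suppose it has been pushed $j$ times since it was last idle. Then $D_\ell(\nu)=(x,j)$ and $j\le3(L-\ell)$. No item is renamed at level $L-1$.*

*Proof.* Suppose $x$ has been renamed $i$ times since it was last idle. A push adds one bit, and a renaming replaces $\ell+7$ bits by $\ell+5$. Hence
$$L-\ell=j-i,\qquad|\nu|=L+j-2i.$$
At level $L-1$ we have $|\nu|\le L+1$, so a matching item is reported and never renamed. Thus level $L$ contains only idle items.

The inequality $|\nu|\ge\ell$ holds for idle items, holds after a renaming, and is preserved by pushes. Eliminating $i$ gives $j=2(L-\ell)+L-|\nu|\le3(L-\ell)$.

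The identity $D_\ell(\nu)=(x,j)$ holds for idle items. By the definition of the maps, it is preserved when $x$ is pushed or renamed. Other operations could affect it only by writing to a table. However, $\nu$ is either $1^{L-\ell}x$ or of the form $1\cdots10az$, where $a$ addresses the entry held by $x$. So decoding $\nu$ reads no other entry, and the Skip rule protects this one. □

In particular, a Report credits exactly the processed, uncredited tokens of the reported item.

**Claim 2 (Occupancy).** *Let $N_\ell$ be the number of items of level at most $\ell$, and let $B_\ell:=2^{\ell+2}-2$. At every moment, $N_\ell\le B_\ell$ for all $0\le\ell<L$. Level 0 is empty between moves.*

*Proof.* Put $N_{-1}=B_{-1}=0$. For each $\ell<L$, cut the sequence of moves into *$\ell$-epochs*, each ending with its $2^\ell$-th move that touches level $\ell$. We show by induction on time, for all levels together, that
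$$N_\ell\le B_{\ell-1}+2^\ell\quad\text{at every boundary of an }\ell\text{-epoch}.\tag{1}$$
Only a push into level $\ell$ increases $N_\ell$. So (1) implies $N_\ell\le B_{\ell-1}+2^{\ell+1}=B_\ell$ throughout the following epoch. Initially $N_\ell=0$.

Consider a completed $\ell$-epoch. It contains $144\cdot2^\ell$ executions of $\mathsf{Step}(\ell)$, which we count by rule.

- Each Report or Rename decreases $N_\ell$. By (1) at the start of the epoch, there are at most $B_{\ell-1}+2^\ell+2^\ell<4\cdot2^\ell$ of them.
- An item holding an entry of $T_\ell$ has level at most $\ell+1$. So fewer than $8\cdot2^\ell$ entries are held at the start, and none if $\ell=L-1$. Including the renamings, fewer than $12\cdot2^\ell$ of the $16\cdot2^\ell$ entries are held at some point of the epoch. The pointer $a_\ell$ moves past only these entries, so it cannot complete a cycle. Hence there are fewer than $12\cdot2^\ell$ Skips.

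This leaves at least $128\cdot2^\ell=2^{\ell+7}$ Advances, so an Advance occurs at every value of $p_\ell$. An item keeps its nickname while it stays at level $\ell$, and it blocks the Advance at its own prefix. Therefore no item stays at level $\ell$ throughout these steps.

Now take an item that has level at most $\ell$ at the end of the epoch and was not pushed into or out of level $\ell$ during it. It did not start above level $\ell$. It did not start at level $\ell$ either, since it would then have left upwards and could return only by a push. So it started below level $\ell$, and by induction there are at most $B_{\ell-1}$ such items. At most $2^\ell$ items were pushed into or out of level $\ell$. This proves (1).

Finally, suppose level 0 is empty before a move that pushes an item into it. All executions of $\mathsf{Step}(0)$ in the current 0-epoch follow this push, within the same move. So the item leaves level 0 before the move ends. □

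**Claim 3 (Message Length).** *The moves of a round can be described with $600L$ bits.*

*Proof.* There are $q\le L$ moves, and we send $q$ in unary. Each step needs 2 bits to specify its rule, for at most $576L$ bits in total.

It remains to encode the levels $\ell_1,\dots,\ell_q$ into which items are pushed. Put $\ell_0:=L-1$. For move $s$, one bit says whether the item was idle, in which case $\ell_s=L-1$. Otherwise we send $d_s:=\ell_{s-1}+1-\ell_s$ in unary.

We check that $d_s\ge0$. This is clear if $\ell_{s-1}=L-1$. Otherwise, before move $s-1$, every non-idle item with unprocessed tokens had level at most $\ell_{s-1}+1$. After that move, each of them is idle or has level at most $\ell_{s-1}+2$. So $\ell_s\le\ell_{s-1}+1$.

Over the $q'$ moves preceding the first choice of an idle item, the sum of the $d_s$ telescopes to at most $L+q'$. From then on, the only item that can be non-idle and have unprocessed tokens is the one pushed last, so $d_s\le2$. Thus $\sum_sd_s\le3L$, and the total length is at most $576L+(L+1)+2L+3L\le600L$. □

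*Proof of Lemma 2.* Pad the message of Claim 3 to $600L$ bits. Property 1 follows from Claim 1. By the same claim, an item with more than $3s$ pending tokens has level less than $L-s$. By Claim 2, there are fewer than $2^{L-s+2}<8n2^{-s}$ such items. □

*Remark 1.* The frozen maps need not be written out. The aggregator can log each write as a prefix and a time stamp. Decoding a report then follows $O(L)$ links through the log.

### 3.4 Monitoring One Stream and Distributed Streams

The protocol FCH feeds the tokens of Section 3.2 into the protocol of Lemma 2. The aggregator estimates the count of $x$ as $u$ times the number of tokens credited to $x$.

**Theorem 1.** *For every integer $\tau\ge1$, FCH sends exactly $600L$ bits every $\tau L$ time steps. Suppose the source uses exact counts, or estimates within $8\tau$ of them. Then on every stream and at every time, no count is overestimated, and for every $i\in[n]$ the $i$-th largest error is at most*
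$$34\,\tau\log\frac{32n}i.$$
*In particular, the error in every symmetric norm is at most $170\,\tau\|g\|$.*

*Proof.* The error of $x$ is $u\beta(x)+uj(x)+f(x)\ge0$. Here $\beta(x)$ and $j(x)$ are its backlog and its number of pending tokens after the last completed round. The term $f(x)$ counts its arrivals since then, so $\sum_xf(x)<\tau L$.

Let $s:=\log\frac{32n}i$. By Lemma 1, fewer than $i/4$ items have $\beta(x)>s$. By Lemma 2, fewer than $i/4$ have $j(x)>3s$. Fewer than $i/2$ have $f(x)>2\tau L/i$. Moreover,
$$L/i\le\left(\log\tfrac{2n}i+\log i\right)/i\le s.$$
So fewer than $i$ items have error above $4us+2\tau s=34\tau s$. The last assertion follows from $s\le5g_i$. □

Taking $\tau=\lceil600/b\rceil$ gives bandwidth $b$ and the bound announced in the introduction.

For sliding windows, we cut time into *frames* of $W$ steps and restart FCH in each frame. The details are in Appendix A.

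**Theorem 2.** *Let $0<\lambda<1$ and $\lambda W\ge408L$. There is a fixed schedule of $O(\frac1\lambda)$ messages per frame, each of $O(\log n)$ bits, on which each of $k$ sources can run either of the following.*

1. *A deterministic protocol that uses $O(\frac1\lambda\log n)$ words of memory at the source. At all times, the aggregator knows all window counts of every stream within $\lambda W$.*
2. *An $\epsilon$-differentially private protocol. For any given frame and $0<\delta<1$, the same accuracy holds throughout that frame with probability at least $1-\delta$, provided*
$$W\ge\frac{C\,L\,h}{\lambda\epsilon}\Big(h+\log\frac{kn}\delta\Big),$$
*where $h:=\log\frac{2L}\lambda$ and $C$ is an absolute constant.*

## 4 Proving Optimality

### 4.1 From Low Bandwidth to Differential Privacy

Assign to each item $x$ a vector $v_x$ in a normed space. The *linear statistic* at time $t$ is $\sum_{s\le t}v_{\sigma(s)}$, and its sensitivity is $\Delta:=\max_{x,y}\|v_x-v_y\|$.

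**Theorem 3.** *Suppose a deterministic single-source protocol of bandwidth $b$ estimates a linear statistic within $r$, on every stream and at every time. Then there is a discrete random vector $Z$ with $\mathbb E\|Z\|\le2r+10\Delta/b$ such that, for all $z$ and all items $x,y$,*
$$\Pr[Z=z+v_x-v_y]\ge2^{-6b}\Pr[Z=z].\tag{2}$$
*Hence releasing the statistic of a finite stream once, with $Z$ added, is $5b$-differentially private.*

We use Plünnecke's inequality in the following form, where $tA$ is the $t$-fold sumset of $A$.

**Fact 1 (Petridis [17]).** *Let $V$ and $A$ be finite nonempty subsets of an abelian group with $|V+A|\le\alpha|V|$. There is a nonempty $X\subseteq V$ such that $|X+tA|\le\alpha^t|X|$ for all integers $t\ge0$.*

*Proof of Theorem 3.* Subtracting one of the vectors $v_x$ from all of them changes the statistic by a known amount. So we may assume that $A:=\{v_x:x\in\mathcal U\}$ contains 0 and that its elements have norm at most $\Delta$.

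*A slowly growing set.* For a possible transcript $\pi$ over $T$ steps, let $V(\pi)$ be the set of values of the statistic at time $T$ on streams producing $\pi$. This set has diameter at most $2r$ and at most $(T+1)^n$ elements. Every element of $V(\pi)+A$ lies in $V(\pi')$ for some one-step extension $\pi'$ of $\pi$.

If $|V(\pi)+A|>2^{2b}|V(\pi)|$ held for every $\pi$, induction would give $\sum_\pi|V(\pi)|\ge2^{2bT}$ at every time $T$. But this sum is at most $2^{bT+o(T)}(T+1)^n$. So some $V(\pi)$ satisfies the hypothesis of Fact 1 with $\alpha=2^{2b}$. We obtain a nonempty set $X$ of diameter at most $2r$ with $|X+tA|\le2^{2bt}|X|$ for all $t$.

*The noise.* Let $d(z):=\min\{t:z\in X+tA\}$, or $\infty$ if there is no such $t$. With $w:=2^{-b/2}$,
$$\sum_zw^{5d(z)}=(1-w^5)\sum_{t\ge0}w^{5t}|X+tA|\le\frac{1-w^5}{1-w}|X|\le5|X|.$$
Thus there is a probability distribution $p(z)\propto w^{6d(z)}$, and its normalizing constant is at least $|X|$. Draw $Y,Y'$ independently from $p$, and set $Z:=Y-Y'$.

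*Utility.* The displayed bound gives $\mathbb E\,w^{-d(Y)}\le5$. By Jensen's inequality, $\mathbb E\,d(Y)\le(2\log5)/b\le5/b$. Since $\|Z\|\le2r+\Delta\,(d(Y)+d(Y'))$, the error bound follows.

*Privacy.* Since $d(z+v_x)\le d(z)+1$, we have $p(z+v_x)\ge2^{-3b}p(z)$. Therefore
$$\Pr[Z=z+v_x-v_y]=\sum_{z'}p(z'+z+v_x)\,p(z'+v_y)\ge2^{-6b}\sum_{z'}p(z'+z)\,p(z').$$
This is (2), and $6\ln2<5$. □

### 4.2 Optimality in Every Symmetric Norm

**Theorem 4.** *Let $b\le1/12$, and fix a symmetric norm. Suppose a deterministic single-source protocol of bandwidth $b$ estimates the count vector within $r$ in this norm, on every stream and at every time. Then $r\ge\|g\|/(4000\,b)$.*

*Proof.* Number the items $1,\dots,n$. Apply Theorem 3 with $v_x=e_x$, so that $\Delta\le2$ and $Z$ has integer coordinates.

Fix $x<n$ and condition on $Z_1,\dots,Z_{x-1}$. Applying (2) to the shifts $\pm(e_x-e_n)$ shows that the conditional probabilities of consecutive values of $Z_x$ differ by a factor of at most $2^{6b}$. So for every integer $t\ge1$, conditionally,
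$$\Pr[|Z_x|\ge t]\ge2^{-6bt}\big(\Pr[Z_x\ge0]+\Pr[Z_x\le0]\big)\ge2^{-6bt}.$$
We can therefore couple $Z$ with independent standard exponential variables $\xi_1,\dots,\xi_{n-1}$ so that $|Z_x|\ge\lfloor\xi_x/(6b\ln2)\rfloor$ for all $x<n$.

The $i$-th largest $\xi_x$ has mean $\sum_{j=i}^{n-1}\frac1j\ge\ln\frac ni$. For $i\le n/2$, the $i$-th largest $|Z_x|$ thus has mean at least
$$\frac{\log(n/i)}{6b}-1\ge\frac{\log(n/i)}{12b}\ge\frac{g_i}{24b}.$$
The first $\lfloor n/2\rfloor$ coordinates of $g$ have norm at least $\|g\|/3$, because $g$ is decreasing and $n\le3\lfloor n/2\rfloor$. Jensen's inequality, applied to the sorted vector of absolute values, now gives
$$2r+\frac{20}b\ge\mathbb E\|Z\|\ge\frac{\|g\|}{72b}.\tag{3}$$

To remove the term $20/b$, consider streams made of constant runs of length $\lfloor2r\rfloor+1$. Two such streams must have different transcripts by the end of the first run in which they differ. So $1/b\le2r+1$. As $1/b\ge12$, this gives $1/b\le2.2\,r$. The left side of (3) is then at most $46r$, and $46\cdot72<4000$. □

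### 4.3 Lower Bounds for Sliding Windows

The first bound shows that laziness cannot improve on Theorem 2(1), even if only the sum of the streams is required. The second shows that messages of the form used by PDCH-LU cannot achieve it. Both are proved in Appendix B.

**Theorem 5.** *Let $n\ge3$ and $1/W\le\lambda\le1/9$. Suppose a deterministic one-way protocol always estimates all window counts, summed over $k$ streams, within $\lambda kW$. Then the bandwidths of the sources add up to at least $\frac{k\log(n/2)}{18\lambda W}$.*

A *pair protocol* sends only pairs $\langle\text{item},\text{count}\rangle$, and its aggregator estimates the count of a never-mentioned item as 0. On a fixed schedule, the number of pairs at each step is predetermined.

**Theorem 6.** *Let $2\le M\le\min\{n/3,W/16\}$. Consider a deterministic single-source pair protocol on a fixed schedule that sends at most $M$ pairs in the first $W$ steps. On some stream, it errs on a window count by at least $\frac{W\log M}{32M}$.*

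## 5 Conclusion

For deterministic monitoring of item counts, laziness saves only a constant factor of bandwidth. For $b\le1/12$, the optimal error in every symmetric norm is $\Theta(\|g\|/b)$, and one fixed-schedule protocol attains it.

Our constants are large, and we make no claim of practicality. FCH makes the traffic pattern independent of the data, but it does not provide the aggregator obliviousness of [4]. We leave open whether Theorem 3 has a converse, up to constants, for all linear statistics.

## A Proof of Theorem 2

**Schedule and Utility.** Set $\tau:=\lfloor\lambda W/(408L)\rfloor\ge1$. A frame contains at most $W/(\tau L)\le816/\lambda$ complete rounds. Nothing is sent for an incomplete last round.

Suppose the source's estimates are within $u=8\tau$. By Theorem 1, the error on every prefix of a frame lies in $[0,204\tau L]$. A window count is a prefix count of the current frame, plus the total of the previous frame, minus a prefix count of the previous frame. So its error is at most $408\tau L\le\lambda W$ in absolute value.

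**Deterministic Protocol.** A Misra–Gries summary (see [4, Section 3.2]) with $\lceil W/u\rceil$ counters provides estimates within $u$. At most $W/\tau=O(L/\lambda)$ items receive tokens in a frame. Each needs $O(1)$ words, since nicknames have length at most $2L$. The pointers take $O(L)$ words.

**Private Protocol.** We obtain the estimates from the binary tree mechanism, with one tree per item. Let $H:=\lceil\log(W/\tau)\rceil+1=O(h)$. For each item and each dyadic interval of ticks in a frame, add to its count an independent integer noise $G$ with $\Pr[G=v]\propto\exp(-\epsilon|v|/(2H))$. A prefix estimate is the sum of at most $H$ noisy counts.

Changing one arrival changes at most $2H$ counts, by 1 each. So the noisy counts are $\epsilon$-differentially private, and the transcript is a function of them. The schedule is respected whatever the noise, because Lemma 2 allows arbitrary tokens.

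With $y:=\exp(-\epsilon/(4H))$, summing geometric series gives
$$\mathbb E\,y^{-G}=\frac{(1+y)^2}{1+y+y^2}\le\frac43.$$
Hence an estimate errs by more than $u$ with probability at most $2(4/3)^Hy^u$. Two consecutive frames involve at most $2kn2^H$ estimates over all sources. They are all accurate with probability at least $1-\delta$ if
$$u\ge\frac{4H}\epsilon\Big(H+\ln\frac{4kn}\delta\Big).$$
Since $u\ge\lambda W/(102L)$, this follows from the assumption on $W$. □

## B Proofs for Section 4.3

**Proof of Theorem 5.** Cut time into slices of length $v:=\lfloor8\lambda W\rfloor+1\le9\lambda W\le W$. For source $i$, slice $j$ and item $x$, let $s_i(j,x)$ be the largest difference in the window count of $x$ at time $jv$ between two streams that give this source the same transcript up to that time.

The streams of different sources can be chosen independently, so correctness implies $\sum_is_i(j,x)\le2\lambda kW$. Let $G_{i,j}:=\{x:s_i(j,x)<v\}$. For each $j$, every item belongs to $G_{i,j}$ for at least $3k/4$ sources. Hence $|G_{i,j}|\ge n/2$ for at least $k/2$ sources.

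Give source $i$ the streams that repeat one item of $G_{i,j}$ throughout slice $j$, using a fixed item when $G_{i,j}$ is empty. If two such streams first differ in slice $j$, then at time $jv$ their window counts differ by $v$ on an item of $G_{i,j}$. So their transcripts differ.

Over $J$ slices, the logarithms of the sources' numbers of transcripts therefore add up to at least $J\cdot\frac k2\log\frac n2$. Divide by $Jv$ and let $J\to\infty$. □

**Proof of Theorem 6.** Let $P(t)$ be the number of pairs scheduled up to time $t$, and let $\rho:=4M/W$. Choose $t^*\in\{0,\dots,W\}$ minimizing $P(t)-\rho t$. The minimum is at most $-3M$, so $t^*\ge3W/4$. Moreover, $P(t^*)-P(t)\le\rho(t^*-t)$ for all $t\le t^*$.

Put $v:=\lfloor W/(16M)\rfloor\ge1$ and $J:=\lceil\log M\rceil$. We run consecutive phases $j=J,J-1,\dots,1$, of lengths $v2^j$, ending at time $t^*$. Their total length is less than $4Mv\le W/4$, so they fit. Before them the stream is arbitrary.

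At the start of phase $j$ we keep $2^j$ items that the protocol has never mentioned. This is possible for $j=J$, since $n-M\ge2M\ge2^J$. During the phase, each kept item arrives $v$ times. The phase starts fewer than $v2^{j+1}$ steps before $t^*$, so it contains fewer than $\rho v2^{j+1}\le2^{j-1}$ pairs. Thus at least $2^{j-1}$ kept items remain unmentioned.

At time $t^*\le W$, some unmentioned item has window count at least $vJ\ge\frac{W\log M}{32M}$, while its estimate is 0. □
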